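\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}

\title{An elementary convergence proof for the Newton method on the Lagrange optimality system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Jin and Takeuchi on the
minimization of $f(x)+\phi(Ex)$: the linear Newton method for the Lagrange optimality system is
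well defined and locally superlinearly convergent. After a change of the dual unknown, a single
inner product bounds the inverse of the Newton matrix, explicitly and independently of the
nonsmooth function $\phi$. Solvability and convergence both follow directly from this bound. We
also prove the equivalence of the optimality conditions on which the method is based.
\end{abstract}

\section{Introduction}
This paper is concerned with a Newton method for the nonsmooth convex problem
\begin{equation}\label{min}
  \min_{x\in X} f(x)+\phi(Ex).
\end{equation}
Here $X$ is a real Banach space, $H$ is a real Hilbert space, and $E\colon X\to H$ is linear and
bounded. The function $f\colon X\to\R$ is convex and of class $C^1$, while
$\phi\colon H\to\R\cup\{+\infty\}$ is only required to be proper, convex and lower semicontinuous.

For $c>0$, Fortin \cite{Fortin} associated with \eqref{min} the augmented Lagrangian
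\begin{equation}\label{Lc}
  L_c(x,\lambda)=\min_{y\in H}\Big(f(x)+\phi(y)+(\lambda,Ex-y)+\tfrac c2\|Ex-y\|^2\Big),
\end{equation}
whose theory was later developed by Ito and Kunisch \cite{IK}. Jin and Takeuchi \cite{JT} showed
that the \emph{Lagrange optimality system} $D_xL_c=0$, $D_\lambda L_c=0$ is equivalent to the
usual optimality conditions, and proposed to solve it by a Newton method built from a generalized
Jacobian of the proximity operator of $\phi/c$. Their main theorem \cite[Thm.~4.8]{JT} is set in
finite dimensions. It assumes that $f$ is smooth with uniformly positive definite Hessian, $E$ is
surjective, the proximity operator is semismooth, and the system has a unique solution. It
concludes that the Newton equations are solvable and that the iterates converge locally at a
superlinear rate.

We know of two proofs. The original one constructs a linear Newton approximation of the system by
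a sum rule and a chain rule \cite[Thms.~7.5.17, 7.5.18]{FP}, obtains nonsingularity from a theorem
on saddle point matrices \cite[Thm.~3.1]{BGL}, and then invokes an abstract convergence theorem
\cite[Thm.~7.5.15]{FP}. The second, by Dhingra, Khong and Jovanovi\'c \cite[Lem.~2, Prop.~3]{DKJ},
obtains nonsingularity from the Haynsworth inertia formula and then invokes the theorem of Qi and
Sun \cite{QS}. For this, semismoothness and generalized Jacobians must be carried over from the
proximity operator to the whole system. Both proofs establish nonsingularity only qualitatively.
The uniform bound on the inverses, which is what convergence requires, is left to a compactness and
upper semicontinuity argument inside the quoted theorem. Related primal-dual Newton methods are
analyzed under different hypotheses in \cite{BK,DDHW}.

Our observation is that the uniform bound is no harder to prove than nonsingularity. Let $A$ be the
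Hessian of $f$ and $G$ a generalized Jacobian of the proximity operator. In suitable unknowns, the
Newton system with right-hand side $(a,b)$ reduces to
\begin{equation*}
  EA^{-1}E^\T p+Gw=EA^{-1}a-b,\qquad\text{where}\quad (Gw,p)\ge0 .
\end{equation*}
Taking the inner product with $p$ removes $G$ from the problem. The resulting proof needs no
calculus of generalized derivatives, no theorem on block matrices, no compactness argument and no
abstract convergence theorem. Beyond the facts that make the algorithm meaningful (existence of the
proximity operator and Rademacher's theorem), it uses only linear algebra and calculus.

The individual devices have precedents. Eliminating the primal unknown through $EA^{-1}E^\T$ is the
classical Schur complement reduction \cite{BGL}. Inverses of matrices of the form $(I-G)M+G$ were
bounded by Chen and Xiang \cite{CX} for diagonal $G$, and by Gfrerer, Outrata and Valdman
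\cite[Prop.~4.2, Lem.~4.4]{GOV} through coderivatives and metric regularity. The latter is the
estimate closest to ours: our reduced equation involves the transpose of such a matrix. Passing
from a bound on the inverses to superlinear convergence is the standard Newton argument; see, e.g.,
\cite{QS,HIK}. What we add is the direct reduction of the Newton system of \cite{JT} to one
monotonicity inequality.

Section~\ref{sec:prox} derives the two properties of the proximity operator that we need.
Section~\ref{sec:opt} computes the gradient of $L_c$ and, for completeness, proves the equivalence
theorem \cite[Thm.~3.1]{JT}, on which the convergence proof does not depend.
Section~\ref{sec:newton} contains the proof of the main theorem.

\subsection{Notations}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$ and of Euclidean
spaces, and use the induced norm for matrices. The adjoint of $E$ is $E^\T$, and $Df$ and $D^2f$
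are the first and second derivatives of $f$. The class of proper, convex, lower semicontinuous
functions on $H$ is $\Gamma_0(H)$. The inclusion $g\in\partial\phi(y)$ means that $\phi(y)$ is
finite and $\phi(y')\ge\phi(y)+(g,y'-y)$ for all $y'$. Throughout, $\phi\in\Gamma_0(H)$ and $c>0$
are fixed.

\section{The proximity operator and the Moreau envelope}\label{sec:prox}
The material of this section is due to Moreau \cite{Moreau}.

\begin{definition}
For $z\in H$, the function $y\mapsto\phi(y)+\frac c2\|y-z\|^2$ has a unique minimizer, which we
denote by $P(z)$. Its minimum value is denoted by $\phi_c(z)$. The map
$P=\operatorname{prox}_{\phi/c}$ is the \emph{proximity operator}, and $\phi_c$ is the
\emph{Moreau envelope}.
\end{definition}

\begin{proposition}\label{prop:prox}
For all $z,z'\in H$,
\begin{equation}\label{firm}
  \|P(z')-P(z)\|^2\le(P(z')-P(z),z'-z),
\end{equation}
so that $P$ is $1$-Lipschitz. Moreover, $\phi_c$ is of class $C^1$, with gradient
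$g(z):=c(z-P(z))$.
\end{proposition}
\begin{proof}
Compare the minimizer $y=P(z)$ with $y+t(y'-y)$, where $0<t\le1$. Using the convexity of $\phi$
and dividing by $t$, we get
\[
  \phi(y')-\phi(y)\ge(g(z),y'-y)-\tfrac{ct}2\|y'-y\|^2 .
\]
Letting $t\to0$ yields
\begin{equation}\label{subgrad}
  g(z)\in\partial\phi(P(z)).
\end{equation}
Adding the subgradient inequalities for $z$ and $z'$ gives $(g(z')-g(z),P(z')-P(z))\ge0$, which is
\eqref{firm}. Next let $h=z'-z$. Using $P(z)$ as a competitor in the definition of $\phi_c(z')$,
and $P(z')$ in that of $\phi_c(z)$, we find
\[
  (g(z'),h)-\tfrac c2\|h\|^2\le\phi_c(z')-\phi_c(z)\le(g(z),h)+\tfrac c2\|h\|^2 .
\]
Since $g$ is Lipschitz, both bounds equal $(g(z),h)+O(\|h\|^2)$.
\end{proof}

\section{The optimality conditions}\label{sec:opt}
From now on we write $\xi=(x,\lambda)$ and $z=Ex+\lambda/c$, and likewise $\bar\xi$ and $\bar z$
for a pair $(\bar x,\bar\lambda)$. Completing the square in \eqref{Lc} gives
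$L_c(\xi)=f(x)+\phi_c(z)-\frac1{2c}\|\lambda\|^2$. By Proposition~\ref{prop:prox}, $L_c$ is of
class $C^1$ and
\begin{equation}\label{Phi}
  \Phi_c(\xi):=\begin{bmatrix}D_xL_c(\xi)\\ D_\lambda L_c(\xi)\end{bmatrix}
  =\begin{bmatrix}Df(x)+cE^\T(z-P(z))\\ Ex-P(z)\end{bmatrix}.
\end{equation}
The next result is \cite[Thm.~3.1]{JT}. Proving it as a cycle of implications avoids having to show
that $L_c$ is convex in $x$ and concave in $\lambda$.

\begin{theorem}\label{thm:equiv}
For $\bar\xi=(\bar x,\bar\lambda)\in X\times H$, the following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] $Df(\bar x)+E^\T\bar\lambda=0$ and $\bar\lambda\in\partial\phi(E\bar x)$.
\item[\textup{(b)}] $\Phi_c(\bar\xi)=0$.
\item[\textup{(c)}] $L_c(\bar x,\lambda)\le L_c(\bar x,\bar\lambda)\le L_c(x,\bar\lambda)$ for all
$x\in X$ and $\lambda\in H$.
\end{itemize}
Each of them implies that $\bar x$ solves \eqref{min}.
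\end{theorem}
\begin{proof}
Assume (a), and put $\mu=f(\bar x)+\phi(E\bar x)$. The sum of the subgradient inequalities for $f$
at $\bar x$ and for $\phi$ at $E\bar x$ is
\[
  f(x)+\phi(y)+(\bar\lambda,Ex-y)\ge\mu\qquad\text{for all }x\in X,\ y\in H .
\]
The choice $y=Ex$ shows that $\bar x$ solves \eqref{min}. The same inequality gives
$L_c(x,\bar\lambda)\ge\mu$, while the choice $y=E\bar x$ in \eqref{Lc} gives
$L_c(\bar x,\lambda)\le\mu$. Hence $L_c(\bar\xi)=\mu$ and (c) holds.

Statement (c) implies (b), since a derivative vanishes at an extremum.

Finally, assume (b). The second row of \eqref{Phi} says that $P(\bar z)=E\bar x$, that is,
$c(\bar z-P(\bar z))=\bar\lambda$. The first row and \eqref{subgrad} then give (a).
\end{proof}

\section{Convergence of the linear Newton method}\label{sec:newton}
In this section $X=\R^n$, $H=\R^m$, and $f$ is of class $C^2$.

\subsection{Generalized Jacobian of the proximity operator}
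\begin{definition}
The \emph{generalized Jacobian} $\partial P(z)$ is the convex hull of all limits of matrices
$DP(z_j)$, where $z_j\to z$ and $P$ is differentiable at each $z_j$. The map $P$ is
\emph{semismooth} at $\bar z$ if its one-sided directional derivatives $P'(z;h)$ exist for $z$ near
$\bar z$ and
\begin{equation}\label{ss}
  \|P'(z;z-\bar z)-P'(\bar z;z-\bar z)\|=o(\|z-\bar z\|)\qquad\text{as }z\to\bar z .
\end{equation}
\end{definition}

These are the notions used in \cite{JT}. Since $P$ is Lipschitz, $\partial P(z)$ is nonempty by
Rademacher's theorem. Both parts of the following lemma are known; see \cite[Thm.~3.2]{PSB} and
\cite[Thm.~7.4.3]{FP}. The earlier proofs take them as given, and part (b) is often built into the
definition of semismoothness. We prove them to keep the argument self-contained.

\begin{lemma}\label{lem:G}
\textup{(a)} Every $G\in\partial P(z)$ is symmetric and satisfies
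\begin{equation}\label{mono}
  (Gw,w-Gw)\ge0\qquad\text{for all }w\in\R^m .
\end{equation}
\textup{(b)} If $P$ is semismooth at $\bar z$, then for every $\varepsilon>0$ there is $\rho>0$
such that
\[
  \|P(z)-P(\bar z)-G(z-\bar z)\|\le\varepsilon\|z-\bar z\|
  \qquad\text{whenever }\|z-\bar z\|<\rho,\ G\in\partial P(z).
\]
\end{lemma}
\begin{proof}
Symmetry and the two inequalities are preserved under limits in $(z,G)$ and under convex
combinations in $G$. We may therefore assume that $P$ is differentiable at $z$ and $G=DP(z)$.

(a) The map $P$ is the gradient of $\frac12\|\cdot\|^2-\phi_c/c$, so $G$ is a second Fr\'echet
derivative and hence symmetric. For \eqref{mono}, put $z'=z+tw$ in \eqref{firm}, divide by $t^2$,
and let $t\to0$.

(b) Let $h=z-\bar z$. If $\rho$ is small, then \eqref{ss} and the positive homogeneity of
directional derivatives show that all the vectors $P'(\bar z+th;h)$, $0<t\le1$, lie in the closed
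ball of radius $\frac\varepsilon2\|h\|$ about $P'(\bar z;h)$. The one with $t=1$ is $Gh$. Their
average over $t$ lies in the same ball, and it equals $P(z)-P(\bar z)$ because
$t\mapsto P(\bar z+th)$ is Lipschitz.
\end{proof}

\subsection{The Newton system and local convergence}
For $A=D^2f(x)$ and $G\in\partial P(z)$, the Newton matrix of Jin and Takeuchi is
\begin{equation}\label{V}
  V=\begin{bmatrix}A+cE^\T(I-G)E&((I-G)E)^\T\\ (I-G)E&-c^{-1}G\end{bmatrix},
\end{equation}
and their method reads as follows.

\begin{algorithm}[H]
\caption{The linear Newton method of \cite{JT}, started from $\xi^0\in\R^n\times\R^m$.}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$, as long as $\Phi_c(\xi^k)\ne0$,}
\STATE Form the matrix $V_k$ in \eqref{V} from $A=D^2f(x^k)$ and any
$G\in\partial P(Ex^k+\lambda^k/c)$.
\STATE Determine $\xi^{k+1}$ from $V_k(\xi^{k+1}-\xi^k)=-\Phi_c(\xi^k)$.
\ENDFOR
\end{algorithmic}
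\end{algorithm}

Since $G$ is symmetric, $V$ acts by
\begin{equation}\label{action}
  V\begin{bmatrix}u\\ v\end{bmatrix}
  =\begin{bmatrix}Au+cE^\T(w-Gw)\\ Eu-Gw\end{bmatrix},\qquad w=Eu+v/c .
\end{equation}
This is just \eqref{Phi}, with $A$ in place of $Df$ and $G$ in place of $P$. It suggests using
$c(w-Gw)$ instead of $v$ as the dual unknown, which is the key step.

\begin{proposition}\label{prop:key}
Let $E$ be surjective and $A=D^2f(x)$ positive definite, so that $S=EA^{-1}E^\T$ is positive
definite. Then, for every $\lambda$ and every $G\in\partial P(z)$, the matrix $V$ is nonsingular
and
\[
  \|V^{-1}\|\le K(x):=\|A^{-1}\|+c+\beta^2\|S^{-1}\|,\qquad\text{where }\beta=1+\|EA^{-1}\| .
\]
\end{proposition}
\begin{proof}
Given $u$ and $v$, let $a$ and $b$ be the two rows of \eqref{action}, and let
$N=(\|a\|^2+\|b\|^2)^{1/2}$. With $p=c(w-Gw)$, these rows say that
\begin{equation}\label{uv}
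  u=A^{-1}(a-E^\T p),\qquad v=p-cb .
\end{equation}
Substituting this $u$ into $Eu-Gw=b$ gives
\[
  Sp+Gw=EA^{-1}a-b .
\]
Take the inner product with $p$. As $(Gw,p)\ge0$ by \eqref{mono},
\[
  \|S^{-1}\|^{-1}\|p\|^2\le(Sp,p)\le(EA^{-1}a-b,p)\le\beta N\|p\| .
\]
Thus $\|p\|\le\beta\|S^{-1}\|N$, and \eqref{uv} yields
\[
  \|u\|+\|v\|\le\|A^{-1}\|\,\|a\|+c\|b\|+\beta\|p\|\le K(x)N .
\]
So the square matrix $V$ is injective, and its inverse has norm at most $K(x)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $f\in C^2(\R^n)$ have a positive definite Hessian at every point, let $E$ be surjective, and
let $\phi\in\Gamma_0(\R^m)$ and $c>0$. Then every Newton system in Algorithm~\ref{alg} has a unique
solution, whatever the starting point.

Suppose further that $\Phi_c(\bar\xi)=0$ and that $P$ is semismooth at $\bar z$. Then there is
$\rho>0$ such that, for $\|\xi^0-\bar\xi\|<\rho$ and any choice of the matrices $G$, the iterates
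either stop at $\bar\xi$ or converge to $\bar\xi$ Q-superlinearly.
\end{theorem}
\begin{proof}
The first assertion is contained in Proposition~\ref{prop:key}. For the second, let
$\xi^+=\xi-V^{-1}\Phi_c(\xi)$ be the result of one step from $\xi$. Comparing \eqref{action} with
\eqref{Phi}, we obtain
\begin{equation}\label{error}
  V(\xi^+-\bar\xi)=V(\xi-\bar\xi)-\Phi_c(\xi)+\Phi_c(\bar\xi)
  =\begin{bmatrix}cE^\T s-r\\ s\end{bmatrix},
\end{equation}
where
\[
  r=Df(x)-Df(\bar x)-D^2f(x)(x-\bar x),\qquad s=P(z)-P(\bar z)-G(z-\bar z).
\]
As $\xi\to\bar\xi$, we have $r=o(\|\xi-\bar\xi\|)$ because $f$ is $C^2$, and
$s=o(\|\xi-\bar\xi\|)$ uniformly in $G$ by Lemma~\ref{lem:G}(b). Also
$\|V^{-1}\|\le K(x)\to K(\bar x)$, since $D^2f$ is continuous. Hence, uniformly in $G$,
\begin{equation}\label{rate}
  \|\xi^+-\bar\xi\|=o(\|\xi-\bar\xi\|).
\end{equation}
Choose $\rho$ so that $\|\xi^+-\bar\xi\|\le\frac12\|\xi-\bar\xi\|$ for $\|\xi-\bar\xi\|<\rho$.
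Iterates starting in this ball remain in it. If they stop at $\xi$, then $\xi^+=\xi$, which forces
$\xi=\bar\xi$. Otherwise they converge to $\bar\xi$, and \eqref{rate} is the asserted rate.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Thm.~4.8]{JT}, and Proposition~\ref{prop:key} contains the
nonsingularity result \cite[Prop.~4.4]{JT}. Three hypotheses made there were not needed: a uniform
lower bound on the Hessian, uniqueness of $\bar\xi$, and semismoothness away from $\bar z$. The
variant of the algorithm that uses limiting Jacobians is also covered, since these belong to
$\partial P(z)$.
\end{remark}

\begin{remark}
If $D^2f$ is Lipschitz near $\bar x$ and $s=O(\|z-\bar z\|^2)$ uniformly in $G$, as holds for
strongly semismooth $P$, then the right-hand side of \eqref{error} is $O(\|\xi-\bar\xi\|^2)$. This
recovers the quadratic rate of \cite[Prop.~3]{DKJ}.
\end{remark}

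\subsection{Examples}
The first example applies \eqref{error} to the two model problems of \cite{JT}. The second concerns
the hypothesis on $E$.

\begin{example}
Let $E$ be surjective and $f$ a strictly convex quadratic, so that $r=0$. Let $\phi$ be the
indicator function of a box $\prod_j[a_j,b_j]$, or the penalty $\alpha\|\cdot\|_{\ell^1}$ with
$\alpha>0$. Then $P(z)_j$ is a piecewise affine function of $z_j$ alone, with breakpoints
$a_j,b_j$ or $\pm\alpha/c$, respectively. Suppose that, for each $j$, the closed interval between
$\bar z_j$ and $z_j$ contains no breakpoint except possibly $\bar z_j$. This holds for all $\xi$
near $\bar\xi$. The matrix $G$ is diagonal, and whenever $z_j\ne\bar z_j$, its entry $G_{jj}$ is
the slope on that interval. Hence $s=0$, and \eqref{error} gives $\xi^+=\bar\xi$. This is the
familiar local one-step termination of primal-dual active set methods.
\end{example}

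\begin{example}
Let $n=1$, $m=2$, $f(x)=x^2/2$ and $Ex=(x,x)$, and let $\phi$ be the indicator function of
$[0,\infty)^2$. By Theorem~\ref{thm:equiv}, the only zero of $\Phi_c$ is $\bar\xi=0$. At $x=0$,
$\lambda=(-t,-t)$ with $t>0$, we have $G=0$, and \eqref{action} vanishes for $u=0$, $v=(1,-1)$.
Without surjectivity of $E$, the Newton matrix can thus be singular arbitrarily close to a unique
solution.
\end{example}

\section{Conclusion}
We have derived the solvability and local superlinear convergence of the Newton method of Jin and
Takeuchi from one explicit bound on the inverse Newton matrix. Once the system is written as
\eqref{action}, the function $\phi$ enters this bound only through the inequality
$(Gw,w-Gw)\ge0$, and semismoothness serves only to estimate the remainder $s$. Like the original
theorem, the convergence result is local. Globally convergent variants can be found in
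\cite{DKJ,DDHW}.

\end{document}
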